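# A SHORT PROOF OF THE ONE-SUCCESS COVERAGE THEOREM UNDER COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doubly propagated calibration (DPC) builds a prediction set under covariate shift from the largest of $M$ randomly regenerated thresholds. Its main theorem (Anonymous, 2026) bounds the probability of undercoverage by $(1-p)^M+o(1)$, where $p$ is a lower bound on the success probability of one run. The original proof first establishes coverage for each successful candidate and then transfers it to the union. We give a proof that needs no candidatewise coverage result. A successful run makes an oracle moment nearly nonnegative, whereas that moment is negative, with a margin, on the fixed set of undercovering thresholds. This yields the full theorem in a few lines, with an explicit remainder and no auxiliary lemma. Separately, we show that the theorem's uniform-convergence hypothesis can often be deleted. With exact crossings on grids that do not use calibration outcomes, Hoeffding's inequality gives a finite-sample sampling error that does not depend on $M$.

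## 1 INTRODUCTION

Conformal prediction calibrates a score threshold so that the resulting set contains a future response with prescribed probability (Vovk et al., 2005). Under covariate shift, labeled data come from one population and coverage is required in another. Calibration then involves nuisance functions, such as the density ratio (Tibshirani et al., 2019), which usually have to be estimated.

Two lines of work lead to the result studied here. Doubly robust prediction (DRP) combines an estimated density ratio with an estimated conditional score CDF, and bounds the coverage loss by a product bias plus a sampling term (Yang et al., 2024). Regeneration-and-union methods draw many perturbed estimates and argue that one of them is close enough to an oracle (Guo, 2023; Zheng et al., 2025; Heng et al., 2026). Anonymous (2026), henceforth *the DPC paper*, combines the two and proves that one successful run protects the coverage of the union. This is its Theorem 3.1, stated in full as its Theorem A.1.

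The only earlier proof we know is in Appendices B.1 and B.3 of that paper. It splits the calibration moment into three terms and bounds the empirical coverage at each successful random threshold. It then passes to population coverage with an $o_{\mathbb P}(1)$ error, transfers the bound to the maximum threshold, and converts the error into an exceptional event.

We argue from the undercoverage event instead. The thresholds that undercover form a deterministic set, and the union undercovers only if every candidate lies in that set. A successful candidate can lie there only through a *false crossing* of the oracle moment, which the hypotheses rule out with probability tending to one. We keep two ingredients of the original proof: the moment is affine in the score CDF, and failure probabilities multiply. Fixing the undercovering thresholds in advance is a known device for training-conditional coverage (Vovk, 2012), used under covariate shift by Pournaderi (2026). Those arguments concern monotone empirical CDFs, whereas the DRP moment need not be monotone.

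Section 3 contains the entire proof. Section 4 is an addition that the proof does not use. It shows that little work is concealed in the theorem's uniform-convergence hypothesis, by deriving a finite-sample bound without it.

## 2 Notation and Background

Fix a real-valued score $R(x,y)$ and a level $\alpha\in(0,1)$. A threshold $\theta$ defines the prediction set $\{y:R(x,y)\le\theta\}$. The calibration data consist of source pairs $(X_i,Y_i)$, $i\le n_s$, with scores $R_i=R(X_i,Y_i)$, and target covariates $X'_j$, $j\le n_t$. Separate fitting samples are used to estimate the nuisances. Let $\mathcal D$ denote all data and inputs shared by the runs. Limits are taken as $n=\min(n_s,n_t)\to\infty$.

**Assumption 2.1.** Units are drawn independently from their respective laws $P_{\rm src}$ and $P_{\rm tar}$. These laws share the conditional distribution of $Y$ given $X$, and $P_{{\rm tar},X}\ll P_{{\rm src},X}$.

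Write
$$m^\star(\theta,x)=\mathbb P\{R(X,Y)\le\theta\mid X=x\},\qquad F(\theta)=\mathbb E_{\rm tar}[m^\star(\theta,X)].$$
Thus $F(\theta)$ is the target coverage at threshold $\theta$. It is nondecreasing, and $F(+\infty)=1$.

### 2.1 Doubly Propagated Calibration (DPC)

For a weight function $w$ and a score-CDF model $f$, the DRP moment is
$$\Psi(\theta;w,f)=\frac1{n_s}\sum_{i}w(X_i)\big[\mathbf 1\{R_i\le\theta\}-f(\theta,X_i)\big]+\frac1{n_t}\sum_{j}f(\theta,X'_j)-(1-\alpha).\tag{1}$$

Run $r\in\{1,\dots,M\}$ is a function of $\mathcal D$ and its own random seed. It has weights $\widehat w_r$, a fitted score CDF $\widehat m_r$, a solver grid $\mathcal S_r\subset\mathbb R$, and a candidate $\widehat\theta_r\in\mathcal S_r\cup\{+\infty\}$. The weights may be tilted or untilted, so both variants in the DPC paper are covered.

Put $\Psi_r(\theta)=\Psi(\theta;\widehat w_r,\widehat m_r)$. Under *exact crossing*, $\widehat\theta_r$ is the first grid point at which $\Psi_r\ge0$, or $+\infty$ if there is none. We also allow inexact solvers. DPC reports $\widehat\theta_{\rm DPC}=\max_r\widehat\theta_r$.

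### 2.2 Successful Runs and Conditions

With $e_r=m^\star-\widehat m_r$, the transport discrepancy of run $r$ is
$$\Delta_r(\theta)=\frac1{n_s}\sum_i\widehat w_r(X_i)e_r(\theta,X_i)-\frac1{n_t}\sum_je_r(\theta,X'_j).$$
Following Condition A.3 of the DPC paper, run $r$ is *successful* at tolerance $\varepsilon\ge0$ if $\widehat\theta_r=+\infty$ or
$$\sup_{\theta\in\mathcal S_r}|\Delta_r(\theta)|+\big[-\Psi_r(\widehat\theta_r)\big]_+\le\varepsilon.\tag{2}$$

The next two conditions restate its Conditions A.2 and A.5. The deterministic quantities $M$, $\varepsilon$ and $p$ may all depend on $n$.

**Condition 1 (uniform convergence).** With $Z(\theta;w)=n_s^{-1}\sum_iw(X_i)[\mathbf 1\{R_i\le\theta\}-m^\star(\theta,X_i)]$,
$$\xi:=\max_{r}\sup_{\theta\in\mathcal S_r}|Z(\theta;\widehat w_r)|+\sup_{\theta\in\mathbb R}\Big|\frac1{n_t}\sum_jm^\star(\theta,X'_j)-F(\theta)\Big|=o_{\mathbb P}(1).$$

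**Condition 2 (regeneration).** The seeds are independent given $\mathcal D$. There is a $\mathcal D$-measurable event $E$, with $\mathbb P(E)\to1$, on which each run succeeds with conditional probability at least $p>0$.

## 3 The Proposed Proof: Excluding False Crossings

Fix $\eta>0$ and put $c=1-\alpha-\varepsilon-\eta$. Let $\widehat\theta\ge\max_r\widehat\theta_r$ be any threshold computed from the data and the algorithm's randomization. This includes $\widehat\theta_{\rm DPC}$ and its baseline-safe version, which also takes the maximum with the ordinary DRP threshold.

### 3.1 Step 1: Cancel the Fitted Score CDF

Define the *oracle moment* $\Psi_r^\star(\theta)=\Psi(\theta;\widehat w_r,m^\star)$. Since (1) is affine in $f$, we have $\Psi_r^\star=\Psi_r-\Delta_r$. By (2), a successful run with a finite candidate therefore satisfies
$$\Psi_r^\star(\widehat\theta_r)\ge-\varepsilon.\tag{3}$$

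### 3.2 Step 2: Fix the Undercovering Thresholds

Let $L=\{\theta\in\mathbb R:F(\theta)<c\}$. Say that run $r$ has a *false crossing* if $\Psi_r^\star(\theta)\ge-\varepsilon$ for some $\theta\in\mathcal S_r\cap L$. If $F(\widehat\theta)<c$, then $F(\widehat\theta_r)<c<1$ for every $r$, so every candidate is finite and lies in $L$. By (3),
$$F(\widehat\theta)<c\quad\Longrightarrow\quad\text{every successful run has a false crossing.}\tag{4}$$

### 3.3 Step 3: Bound the Two Ways to Undercover

**Theorem 3.1** (Anonymous, 2026, Theorems 3.1 and A.1). *Suppose Assumption 2.1 and Conditions 1–2 hold. For every fixed $\eta>0$, the remainder $\rho_n=\mathbb P(E^c)+\mathbb P(\xi>\eta)$ tends to zero, and*
$$\mathbb P\{F(\widehat\theta)<1-\alpha-\varepsilon-\eta\}\le(1-p)^M+\rho_n\le e^{-Mp}+\rho_n.\tag{5}$$
*For an independent new observation $(X,Y)\sim P_{\rm tar}$,*
$$\mathbb P\{R(X,Y)\le\widehat\theta\}\ge1-\alpha-\varepsilon-\eta-(1-p)^M-\rho_n.\tag{6}$$

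*Proof.* Conditions 1–2 give $\rho_n\to0$. For $\theta\in\mathcal S_r\cap L$, the definitions of $\xi$ and $L$ give
$$\Psi_r^\star(\theta)\le F(\theta)-(1-\alpha)+\xi<-\varepsilon-\eta+\xi.$$
A false crossing thus forces $\xi>\eta$. By (4),
$$\{F(\widehat\theta)<c\}\subseteq\{\text{all runs fail}\}\cup\{\xi>\eta\}.$$
On $E$, all runs fail with conditional probability at most $(1-p)^M\le e^{-Mp}$, by independence given $\mathcal D$. This proves (5). The left side of (6) equals $\mathbb E F(\widehat\theta)$, so (6) follows by taking expectations in $F(\widehat\theta)\ge c-\mathbf 1\{F(\widehat\theta)<c\}$. $\square$

These are all the conclusions of the original theorem. Its further hypothesis of bounded weights and honest fitting (its Condition A.1) was not used, nor was $\varepsilon\to0$.

## 4 Coverage Without the Uniform-Convergence Condition

### 4.1 A Finite-Sample Bound

Condition 1 is a hypothesis of the original theorem. The DPC paper obtains bounds that imply it in its Appendix B.2. That argument uses symmetrization, a layer-cake representation, Doob's inequality, McDiarmid's inequality and a union bound over the $M$ runs. Implication (4) shows that less is needed: it suffices to exclude a false crossing for *one* successful run.

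The following condition formalizes the part of that paper's Condition A.1 that we use. Let $\mathcal H$ be the $\sigma$-field generated by the fitting data, the calibration covariates of both domains, and all seeds.

**Condition 3 (honest bounded weights).** Each pair $(\widehat w_r,\widehat m_r)$ is $\mathcal H$-measurable, and $0\le\widehat w_r\le W$ for a constant $W>0$. Given $\mathcal H$, the scores $R_i$ are independent with CDFs $m^\star(\cdot,X_i)$.

**Theorem 4.1.** *Suppose Assumption 2.1 and Conditions 2–3 hold. For all $n_s,n_t,M\ge1$ and $\eta>0$, inequalities (5) and (6) hold with $\rho_n$ replaced by*
$$\mathbb P(E^c)+\exp\Big(-\frac{2n_t\eta^2}{9}\Big)+\kappa\Big\lceil\frac{3W}{\eta}\Big\rceil\exp\Big(-\frac{2n_s\eta^2}{9W^2}\Big),\tag{7}$$
*where $\kappa=\min(M,1/p)$. If the crossings are exact and the grids are $\mathcal H$-measurable, one may take $\kappa=1$.*

The proof is in Appendix A. For fixed $\eta$, the remainder (7) vanishes whenever $\log\kappa=o(n_s)$. This covers the regime $\log M=o(n_s)$ suggested in the DPC paper, and also fixed $p$ with arbitrary $M$. When $\kappa=1$, the remainder vanishes even for $\eta=3\max(W,1)\sqrt{(\log n)/n}$, however fast $M$ grows.

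### 4.2 An Illustration

Theorem 4.1 applies in cases where Condition 1 is false. Take identical domains with continuous covariates, and let the score be uniform on $[0,1]$ and independent of $X$. Use $n_s=n_t=n$, $\widehat m_r=m^\star$, and exact crossings on a fixed finite grid containing $1-\alpha$. Let the seeds assign independent weights, uniform on $\{0,2\}$, to the source points, and take $M=4^n$.

Here $\Delta_r=0$, so Theorem 4.1 applies with $\varepsilon=0$ and $p=\kappa=1$. However, with probability $1-(1-2^{-n})^{4^n}\to1$, some run has $\widehat w_r(X_i)=2\cdot\mathbf 1\{R_i\le1-\alpha\}$ for all $i$. For that run,
$$Z(1-\alpha;\widehat w_r)=\frac{2\alpha}{n}\sum_i\mathbf 1\{R_i\le1-\alpha\}\xrightarrow{\ \mathbb P\ }2\alpha(1-\alpha)>0.$$

## 5 Discussion

The one-success theorem reduces to implication (4). Under the original hypotheses, one inequality for the oracle moment and one product of failure probabilities complete the proof. Under honest fitting, the same implication replaces uniform control of all runs by control of a single run.

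As in the DPC paper, the success probability $p$ is assumed, and nothing here shows that a particular learner attains it. That paper's nuisance-rate and tilting-efficiency results are separate from its main theorem, and we neither use nor reprove them.

## A Technical Derivations for the Finite-Sample Bound

We use one external result (Hoeffding, 1963): if $\bar V$ is the average of $N$ independent variables with values in $[0,b]$, then $\mathbb P(\bar V-\mathbb E\bar V\ge t)\le e^{-2Nt^2/b^2}$ for $t>0$.

We also use the following fact. For a finite measure $\nu$ on $\mathbb R$ and $a\ge0$,
$$\nu\big(\{\theta:\nu(-\infty,\theta]\le a\}\big)\le a.\tag{8}$$
Indeed, this set is either empty or the union of an increasing sequence of half-lines $(-\infty,\theta]$, each of mass at most $a$.

### A.1 Concentration for One Run

The next lemma is the classical quantile-grid argument from the proof of the Glivenko–Cantelli theorem, applied with weights. Marcus and Zinn (1984) bound such processes by symmetrization.

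**Lemma A.1.** *Under Condition 3, let $w$ be $\mathcal H$-measurable with values in $[0,W]$. For $t>0$,*
$$\mathbb P\Big\{\sup_{\theta\in\mathbb R} Z(\theta;w)>2t\Big\}\le\delta(t):=\lceil W/t\rceil\,e^{-2n_st^2/W^2}.$$

*Proof.* Condition on $\mathcal H$. Define the measures
$$\widehat\nu(A)=\frac1{n_s}\sum_iw(X_i)\mathbf 1\{R_i\in A\},\qquad\nu(A)=\mathbb E[\widehat\nu(A)\mid\mathcal H].$$
Then $Z(\theta;w)=(\widehat\nu-\nu)(-\infty,\theta]$ and $\nu(\mathbb R)\le W$. For $1\le k\le\lceil W/t\rceil$, the set $I_k=\{\theta:\nu(-\infty,\theta]\le kt\}$ is fixed given $\mathcal H$, and $\nu(I_k)\le kt$ by (8).

Given $\theta$, take the least $k$ with $\theta\in I_k$. Then $(-\infty,\theta]\subseteq I_k$ and $\nu(-\infty,\theta]\ge(k-1)t$, so
$$Z(\theta;w)\le\widehat\nu(I_k)-(k-1)t\le\widehat\nu(I_k)-\nu(I_k)+t.$$
The event in the lemma therefore requires $\widehat\nu(I_k)-\nu(I_k)>t$ for some $k$. Apply Hoeffding's inequality for each $k$ and add. $\square$

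### A.2 Reduction to One Run

*Proof of Theorem 4.1.* If $L$ is empty, undercoverage is impossible and both conclusions hold. Assume otherwise, so that $c>0$, and put $t=\eta/3$.

**Target sample.** Let $h(x)=\mathbb P\{R(X,Y)\in L\mid X=x\}$ and $T=n_t^{-1}\sum_jh(X'_j)$. Applying (8) to the target score law gives $\mathbb ET\le c$. Hence
$$\mathbb P(T\ge c+t)\le e^{-2n_tt^2}.$$
For $\theta\in L$ we have $(-\infty,\theta]\subseteq L$, so $m^\star(\theta,\cdot)\le h$. On $\{T<c+t\}$, it follows that every $\theta\in L$ satisfies
$$\Psi_r^\star(\theta)\le Z(\theta;\widehat w_r)+T-(1-\alpha)<Z(\theta;\widehat w_r)-\varepsilon-2t.$$
On this event, a false crossing of run $r$ therefore implies $B_r:=\{\sup_\theta Z(\theta;\widehat w_r)>2t\}$.

Let
$$G=E\cap\{T<c+t\}\cap\{F(\widehat\theta)<c\}\cap\{\text{some run succeeds}\}.$$
Condition 2 gives
$$\mathbb P\{F(\widehat\theta)<c\}\le(1-p)^M+\mathbb P(E^c)+e^{-2n_tt^2}+\mathbb P(G).$$
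By (4), on $G$ the event $B_r$ occurs for every successful run $r$. It remains to show that $\mathbb P(G)\le\kappa\,\delta(t)$.

**Exact crossings on $\mathcal H$-measurable grids.** Let $J$ be the least index minimizing $\sup_{\theta\in\mathcal S_r}|\Delta_r(\theta)|$. These suprema involve no calibration outcomes, so $J$ and $\widehat w_J$ are $\mathcal H$-measurable. On $G$, all candidates are finite and one is successful, so the minimum is at most $\varepsilon$. Exact crossing then makes run $J$ successful. Thus $G\subseteq B_J$, and Lemma A.1 gives $\mathbb P(G)\le\delta(t)$.

**General case.** Split $G$ according to the first successful run. The event $B_r$ depends only on $\mathcal D$ and seed $r$. Conditional independence of the seeds and Lemma A.1 give
$$\begin{aligned}
\mathbb P(G)&\le\sum_{r=1}^M\mathbb E\Big[\mathbf 1_E\,\mathbb P(B_r\mid\mathcal D)\prod_{l<r}\mathbb P(\text{run }l\text{ fails}\mid\mathcal D)\Big]\\
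&\le\sum_{r=1}^M(1-p)^{r-1}\,\mathbb P(B_r)\le\min(M,1/p)\,\delta(t).
\end{aligned}$$

Substituting $t=\eta/3$ gives (5) with remainder (7). Inequality (6) follows as in Theorem 3.1. $\square$
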